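# Regularity of optimal controls as a necessary condition for convergence rates of Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth the solution of a control problem with constant control bounds must be if its Tikhonov approximations converge in $L^2$ with order $\nu$. If the adjoint of the control-to-state operator maps into $H^2$, an order $\nu<1/3$ forces Besov smoothness $2\nu/(1+\nu)$, and an order $\nu>1/3$ forces the control to be a special function of bounded variation. For the Poisson equation on convex or $C^{1,1}$ domains of dimension at most three, an order $\nu>1/2$ forces $H^s$ regularity for all $s<3/2$, and an order $\nu>1$ forces the control to vanish. For this equation, all thresholds and exponents are sharp.

**Keywords:** optimal control, control constraints, Tikhonov regularization, converse result, bounded variation

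## 1 Introduction

We consider the family of problems

$$\begin{aligned}&\text{Minimize}\quad \tfrac12\|\mathcal Su-z\|_Y^2+\beta\|u\|_{L^1(\Omega)}+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\&\text{subject to}\quad u_a\le u\le u_b\ \text{ a.e. on }\Omega,\end{aligned}\tag{P$_\alpha$}$$

with $\alpha,\beta\ge0$. For $\alpha\to0$, the solutions $u_\alpha$ converge to the minimum-norm solution $u_0$ of (P$_0$). Our question is what the rate

$$\|u_\alpha-u_0\|_{L^2(\Omega)}=O(\alpha^\nu)\tag{1}$$

reveals about the smoothness of $u_0$.

Without constraints and with $\beta=0$, the answer is known. Rates are characterized by spectral decay [11], and hence by interpolation spaces [2,9]. For the Poisson equation on a smooth domain, an order $\nu\in(0,1)$ corresponds to $4\nu$ derivatives. Constraints destroy this correspondence, since discontinuous controls can be approximated with order $1/2$.

The known necessary conditions for constrained problems are of a different kind. D. Wachsmuth and G. Wachsmuth [13] show that the state rate $O(\alpha)$ implies a projected source condition, compare [10]. They also show that (1) with $\nu>1/2$, together with the state rate $O(\alpha^{\nu+1/2})$, implies a measure condition on the adjoint state. These results were extended in [5,12]. The closest statement on smoothness that we know is [5, Lemma 19], see also [6, Lemma 16]. It concerns purely time-dependent controls with Lipschitz adjoint, and it gives bounded variation under a measure condition with exponent $\kappa\ge1$. For the different problem of optimal potentials, bounded variation is studied in [4].

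We assume only (1), with no source condition, measure condition or bang-bang structure. Let $s(\nu)$ be the supremum of all $s$ such that (1) implies $u_0\in H^s(\Omega)$ for every target $z$. In the Poisson case described below, we prove

$$s(\nu)=\begin{cases}2\nu/(1+\nu)&\text{if }0<\nu\le1/3,\\ 1/2&\text{if }1/3\le\nu\le1/2,\\ 3/2&\text{if }1/2<\nu\le1,\\ \infty&\text{if }\nu>1.\end{cases}\tag{2}$$

Above the order $1/3$, the control has bounded variation and can jump only between the values $u_a$, $0$ and $u_b$. We also find that, in the Poisson case, the high rates characterized in [13, Thm. 8] occur only for $u_0=0$.

### 1.1 Standing assumptions and notation

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $u_a<0<u_b$ are constants, $Y$ is a Hilbert space, and $z\in Y$. The operator $\mathcal S\in\mathcal L(L^2(\Omega),Y)$ satisfies

$$\mathcal S^\star\in\mathcal L(Y,H^2(\Omega)).$$

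We speak of the *Poisson case* if $n\le3$, $\Omega$ is convex or of class $C^{1,1}$, $Y=L^2(\Omega)$, and $\mathcal S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions.

We set $y_\alpha=\mathcal Su_\alpha$ and $p_\alpha=\mathcal S^\star(z-y_\alpha)$. The norm and scalar product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$, and $c$ is a generic constant. Controls are extended by zero to $\mathbb R^n$.

### 1.2 Optimality conditions

We recall the conditions of [13, Sect. 1.2]. Let $u$ be feasible and $p=\mathcal S^\star(z-\mathcal Su)$. For $\alpha>0$, the control $u$ solves (P$_\alpha$) if and only if

$$u=\operatorname{proj}_{[0,u_b]}\frac{p-\beta}\alpha+\operatorname{proj}_{[u_a,0]}\frac{p+\beta}\alpha.\tag{3}$$

It solves (P$_0$) if and only if

$$u(x)\ \text{minimizes}\ t\mapsto\beta|t|-p(x)t\ \text{ on }[u_a,u_b]\quad\text{for a.e. }x.\tag{4}$$

Adding the variational inequalities for $u_0$ and $u_\alpha$ gives, as in [13, (6)],

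$$\|y_0-y_\alpha\|_Y^2+\alpha\|u_0-u_\alpha\|^2\le\alpha(u_0,u_0-u_\alpha).\tag{5}$$

## 2 A sufficient condition for convergence rates

We need the following variant of [5, Thm. 11] for a corollary and for the examples.

**Lemma 1.** *Let $A\subset\{|p_0|>\beta\}$ be measurable. Suppose that $u_0=\mathcal S^\star w$ on $\Omega\setminus A$, where $\mathcal S^\star w\in L^\infty(\Omega)$, and that for some $\kappa\in(0,1]$*

$$|\{x\in A:\ |p_0(x)|-\beta<\epsilon\}|\le c\,\epsilon^\kappa\quad\text{for all }\epsilon>0.\tag{6}$$

*Then $\|y_0-y_\alpha\|_Y^2+\alpha\|u_0-u_\alpha\|^2=O(\alpha^{1+\kappa})$.*

*Proof.* Put $e=u_0-u_\alpha$. Comparing the objective of (P$_\alpha$) at $u_\alpha$ and $u_0$ gives

$$\tfrac12\|\mathcal Se\|_Y^2+\tfrac\alpha2\|e\|^2+\int_\Omega(\beta|u_\alpha|-\beta|u_0|+p_0e)\le\alpha(u_0,e)\le\alpha\|w\|_Y\|\mathcal Se\|_Y+c\alpha\int_A|e|.$$

By (4), the integrand on the left is nonnegative, and on $A$ it is at least $(|p_0|-\beta)|e|$. By (6), $\int_A(c\alpha-|p_0|+\beta)|e|\le c\alpha^{1+\kappa}$. Young's inequality gives the claim. □

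## 3 Necessary regularity for convergence rates

We treat the positive and negative parts of the control separately. For $\alpha\ge0$, let $(f_\alpha,q_\alpha)$ be either of the pairs

$$\Big(\frac{\max(u_\alpha,0)}{u_b},\frac{p_\alpha-\beta}{u_b}\Big),\qquad\Big(\frac{\min(u_\alpha,0)}{u_a},\frac{p_\alpha+\beta}{u_a}\Big).$$

Put $f=f_0$, $q=q_0$, $e_\alpha=f-f_\alpha$, $v_\alpha=(q_\alpha-q)/\alpha$ and $\Pi=\operatorname{proj}_{[0,1]}$. By (3) and (4),

$$f_\alpha=\Pi(q/\alpha+v_\alpha),\qquad f=1\text{ on }\{q>0\},\qquad f=0\text{ on }\{q<0\}.\tag{7}$$

If (1) holds with $\nu\le1/2$, then (5) and the boundedness of the controls give

$$\|e_\alpha\|\le c\alpha^\nu,\qquad\|v_\alpha\|_{H^2(\Omega)}\le c\alpha^{-\gamma}\qquad\text{for all }\alpha>0,\tag{8}$$

with $\gamma=(1-\nu)/2$. We abbreviate $\theta=2\nu/(1+\nu)$ and $h_k=2^{1-k}\operatorname{diam}\Omega$, $k\ge0$.

We argue on lines parallel to a fixed coordinate axis, and primes denote derivatives along these lines. The letter $J$ stands for a component of the intersection of such a line with $\Omega$. For a quantity $\Phi(J)\ge0$, let $\langle\Phi\rangle$ be the upper integral of $\sum_J\Phi(J)$ over all these lines. The area formula gives $\langle1\rangle\le\mathcal H^{n-1}(\partial\Omega)<\infty$.

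Each argument uses only countably many $\alpha$. After discarding a null set of lines, we may thus assume that $q,v_\alpha\in H^2(J)\subset C^1(\bar J)$ and that (7) holds a.e. on $J$. We write $\Delta_hf(x)=f(x+h)-f(x)$ and $J_h=J\cap(J-h)$.

### 3.1 Necessity of Besov regularity

Near critical points of $q$, the differences of $f$ can be estimated directly. This estimate also counts the jumps of $f$ elsewhere. The function $G=e^{2\pi if}$ does not see these jumps.

**Lemma 2.** *Let (1) hold with $0<\nu\le1/2$. For $h>0$ there are numbers $D_h=D_h(J)$ with $\langle D_h\rangle\le ch^{2\theta}$ such that*

$$\|\Delta_hf\|_{L^2(J_h)}^2\le D_h+h\Big(2+\sum_{h_k>h}h_k^{-1}D_{h_k}\Big),\tag{9}$$

$$\|\Delta_hG\|_{L^2(J_h)}^2\le4\pi^2D_h.\tag{10}$$

*Proof.* Let $C=\{x\in J:q'(x)=0\}$ and $T_h=\{x\in J_h:\operatorname{dist}(x,C)\le3h\}$. For $x\in T_h$ we have $|\Delta_hq(x)|\le h\int_{J\cap(x-3h,x+3h)}|q''|$. Hence (7) yields

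$$\|\Delta_hf\|_{L^2(T_h)}\le2\|e_\alpha\|_{L^2(J)}+6h^2\alpha^{-1}\|q''\|_{L^2(J)}+h\|v_\alpha'\|_{L^2(J)}.$$

Let $D_h$ be the square of the right-hand side for $\alpha=h^{2/(1+\nu)}$. Since $\alpha^\nu=h^2\alpha^{-1}=h\alpha^{-\gamma}=h^\theta$, (8) gives $\langle D_h\rangle\le ch^{2\theta}$.

The simple zeros of $q$ are isolated, so $G=1$ a.e. on $J\setminus C$. Thus $\Delta_hG=0$ a.e. on $J_h\setminus T_h$, which proves (10).

By Rolle's theorem, all but at most two simple zeros have points of $C$ on both sides. Such a zero $x$ is of *class $k$* if $h_k\le\operatorname{dist}(x,C)<2h_k$. In this case $q$ is strictly monotone on $(x-h_k,x+h_k)\subset J$. Therefore $|\Delta_{h_k}f|=1$ on $(x-h_k,x)\subset T_{h_k}$. These intervals lie in different components of $J\setminus C$ for different zeros. Consequently there are at most $h_k^{-1}D_{h_k}$ zeros of class $k$.

For a.e. $x\in J_h\setminus T_h$, we have $\Delta_hf(x)=0$ unless $[x,x+h]$ contains a zero of $q$. This zero has distance greater than $2h$ from $C$. So it is one of the two exceptions, or it is of class $k$ with $h_k>h$. Each zero affects a set of measure at most $h$, and (9) follows. □

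**Theorem 3.** *Let (1) hold with $0<\nu<1/3$. Then $u_0\in B^\theta_{2,\infty}(\mathbb R^n)$, that is,*

$$\|u_0(\cdot+h)-u_0\|_{L^2(\mathbb R^n)}\le c\,|h|^{2\nu/(1+\nu)}\quad\text{for all }h\in\mathbb R^n.$$

*In particular, $u_0\in H^s(\mathbb R^n)$ for all $s<2\nu/(1+\nu)$.*

*Proof.* It suffices to treat $f$ and shifts of length $h\le h_0$ along the axes. The points $x$ for which exactly one of $x$ and $x+h$ lies in $J$ have measure at most $2h$. Since $2\theta<1$, (9) gives

$$\|\Delta_hf\|_{L^2(\mathbb R^n)}^2\le c\Big(h^{2\theta}+h+h\sum_{h_k>h}h_k^{2\theta-1}\Big)\le ch^{2\theta}.\qquad\square$$

### 3.2 Necessity of bounded variation

Let (1) hold with $1/3<\nu\le1/2$, so that $2\theta>1$. Then

$$N(J):=2+\sum_kh_k^{-1}D_{h_k}\quad\text{satisfies}\quad\langle N\rangle<\infty.$$

Moreover, $\sum_kh_k^{-1-\epsilon}D_{h_k}<\infty$ on almost every line if $0<\epsilon<2\theta-1$.

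By (10), the means of $G$ over $(x,x+h_{k-1})$ and $(x,x+h_k)$ differ by at most $c(D_{h_k}/h_k)^{1/2}$. Hence they converge uniformly on the left two thirds of $J$. Using backward means on the right two thirds, we see that $G$ has a continuous representative on $\bar J$.

The set $I=\{x\in J:G(x)\ne1\}$ is therefore open. On $I$ we have $q=0$, and $f$ is continuous with values in $(0,1)$. The function $f$ extends continuously to the closure $K$ of each component of $I$. It takes the value $0$ or $1$ at every endpoint of $K$ that lies in $J$.

There may be infinitely many components, so we need an estimate on $K$ without an additive constant. The reduction to intervals on lines follows the study of truncations in Sobolev spaces by Bourdaud and Meyer [3], where the exponent $3/2$ also appears. Here, $f$ is only a limit of truncations of functions whose norms may blow up.

Let $r\in\{1,2\}$ and $0<t<1/r$. For an interval $R$, put

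$$[F]_R^r=\int_R\int_R\frac{|F(x)-F(y)|^r}{|x-y|^{1+tr}}\,dx\,dy.$$

Let $F_R$ be the mean of $F$ over $R$, and let $\omega_2$ be the second-order modulus of smoothness in $L^r(R)$. We use three standard inequalities, see [7, Chs. 2, 6] and [8, Sect. 1.4]:

$$[f']_R^r\le c\int_0^{|R|/2}h^{-(1+t)r-1}\omega_2(f,h)^r\,dh,\tag{11}$$

$$\|F-F_R\|_{L^{r/(1-tr)}(R)}\le c[F]_R,\tag{12}$$

$$[\chi_RF]_{\mathbb R}^2\le c\big([F]_R^2+F_R^2|R|^{1-2t}\big)\quad\text{if }r=2.\tag{13}$$

In (11), finiteness of the right-hand side implies $f\in W^{1,r}(R)$. By scaling, the constants do not depend on $R$. If $r=2$ and the functions $F_j$ live on disjoint sets, then

$$\Big[\sum_jF_j\Big]_{\mathbb R}^2\le2\sum_j[F_j]_{\mathbb R}^2,\tag{14}$$

because at most two of them contribute at each pair $(x,y)$.

**Lemma 4.** *Let $K$ be a compact interval with $|K|\le h_0/2$. Let $f\in C(K)$ satisfy $0<f<1$ in the interior, and let $\delta$ be the number of endpoints at which $f\notin\{0,1\}$. Given $w_k\in H^2(K)$, set*

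$$g_k=|f-\Pi w_k|+h_k^2|w_k''|,\qquad B_k=\{x\in K\cap(K-h_k):|\Delta_{h_k}f(x)|\ge\tfrac1{32}\},$$

$$E(Q)=\sum_{k\ge0}h_k^{-(1+t)r}\Big(\int_Qg_k^r+|Q\cap B_k|\Big)\quad\text{for }Q\subset K.$$

*If $E(K)<\infty$, then $f$ is locally absolutely continuous in the interior of $K$, and*

1. *$\|f'\|_{L^1(K)}\le c\,(E(K)+\delta)$ if $r=1$,*
2. *$[\chi_Kf']_{\mathbb R}^2\le c\,E(K)$ if $r=2$ and $\delta=0$.*

*The constant depends only on $r$, $t$ and $h_0$.*

*Proof.* Put $\bar f=\min(f,1-f)$, and let $m_Q$ be the mean slope of $f$ on an interval $Q$.

*Step 1: removing the projection.* Call an interval $R\subset K$ *good* if $\eta\le\bar f\le16\eta$ on $R$ for some $\eta>0$. The oscillation of $f$ on $R$ is then at most $32\eta$. We claim that every interval $Q\subset R$ with $|Q|\le h_k$ satisfies

$$\inf_{\ell\text{ affine}}\|f-\ell\|_{L^r(Q)}\le c\|g_k\|_{L^r(Q)}.\tag{15}$$

A first-order Taylor polynomial $\ell$ of $w_k$ gives $\|f-\Pi\ell\|_{L^r(Q)}\le2\|g_k\|_{L^r(Q)}$. On $U=\{x\in Q:|f-\Pi\ell|<\eta\}$ we have $\Pi\ell=\ell$.

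If $|U|\le|Q|/2$, then $\eta|Q|^{1/r}\le c\|g_k\|_{L^r(Q)}$, and a constant function realizes (15). Otherwise, the affine function $\ell$ is within $33\eta$ of a fixed value of $f$ on half of $Q$. Hence $|f-\ell|\le c\eta$ on all of $Q$. This gives $|f-\ell|\le c|f-\Pi\ell|$ on $Q\setminus U$, and again (15) follows.

Cover $R$ by the intervals $R\cap[jh_k/2,jh_k/2+h_k]$, $j\in\mathbb Z$. Then (15) yields $\omega_2(f,h_k/4)\le c\|g_k\|_{L^r(R)}$. By (11) and (12), $f\in W^{1,r}(R)$ and

$$[f']_R^r\le cE(R),\qquad\frac1{|Q|}\int_Q|f'-m_R|\le c|Q|^{t-1/r}E(R)^{1/r}\tag{16}$$

for all intervals $Q\subset R$. In particular,

$$|m_Q-m_{Q'}|\le c|Q|^{t-1/r}E(R)^{1/r}\quad\text{if }Q,Q'\subset R,\ |Q|\le|Q'|.\tag{17}$$

*Step 2: a partition.* Call the numbers $2^{-i}$ and $1-2^{-i}$, $i\ge1$, *levels*. Group the points at which $f$ equals a level into maximal runs with the same value, and mark the first point of each run. The marked points accumulate exactly at those endpoints of $K$ where $f\in\{0,1\}$.

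The intervals between consecutive marked points are called *pieces*. They cover the interior of $K$, except for at most $\delta$ good intervals at the ends. On a piece $Q$, the function $f$ passes from one level to an adjacent one. With the height $\eta_Q=|m_Q||Q|$, the values of $\bar f$ at the ends of $Q$ are $\eta_Q$ and $2\eta_Q$. We call these ends *lower* and *upper*. On $Q$ we have $\eta_Q/2\le\bar f\le4\eta_Q$.

Define

$$X(Q)=\eta_Q\ \text{ if }r=1,\qquad X(Q)=m_Q^2|Q|^{1-2t}=\eta_Q^{1-2t}|m_Q|^{1+2t}\ \text{ if }r=2.$$

In both cases, $|m_Q|\le c|Q|^{t-1/r}E(R)^{1/r}$ implies $X(Q)\le cE(R)$.

*Step 3: an alternative.* All but at most $\delta$ pieces $Q$ have a neighbouring piece $Q'$ at their upper end. We show that, with a fixed $\rho<1$, each such piece satisfies

$$\text{(a)}\ \ X(Q)\le cE(Q\cup Q')\qquad\text{or}\qquad\text{(b)}\ \ \eta_{Q'}=2\eta_Q\text{ and }X(Q)\le\rho X(Q').$$

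First let $\eta_Q=1/4$. If $\int_Q|f'-m_Q|\ge1/32$, then (16) with $R=Q$ gives (a). Otherwise choose $k$ with $|Q|/4<h_k\le|Q|/2$. Whenever $x,x+h_k\in Q$, we have $|\Delta_{h_k}f(x)|\ge1/16-1/32$. Thus $|Q\cap B_k|\ge|Q|/2$ and $E(Q)\ge\frac12|Q|^{1-r-tr}$, which again gives (a).

Now let $\eta_Q\le1/8$. Then $Q\cup Q'$ is good, and $\eta_{Q'}$ equals $\eta_Q$ or $2\eta_Q$.

If $\eta_{Q'}=\eta_Q$, the two mean slopes have opposite signs. By (17), the shorter piece $Q''$ satisfies $X(Q'')\le cE(Q\cup Q')$. Since $X(Q)\le X(Q'')$, (a) holds.

If $\eta_{Q'}=2\eta_Q$ and $r=1$, then (b) holds with $\rho=1/2$. For $r=2$, fix $a>1$ such that $\rho=2^{2t-1}a^{1+2t}<1$. If $|m_Q|\le a|m_{Q'}|$, then (b) holds. Otherwise $|Q|\le|Q'|$ and $(1-1/a)|m_Q|\le|m_Q-m_{Q'}|$, so (17) gives (a).

*Step 4: summation.* In case (b), $Q$ is attached to the lower end of $Q'$. So the map $Q\mapsto Q'$ is injective on these pieces, and it doubles the height. Its iterates therefore reach a piece that satisfies (a) or is one of the exceptions. Summing geometric series, we obtain in both cases of the lemma

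$$\sum_QX(Q)\le c\,(E(K)+\delta).$$

For $r=1$, (16) gives $\int_R|f'|\le|m_R||R|+cE(R)$ on every good interval, and the first claim follows. For $r=2$, (13) and (16) give $[\chi_Qf']_{\mathbb R}^2\le c(E(Q)+X(Q))$, and (14) finishes the proof. □

**Lemma 5.** *Let (1) hold with $1/3<\nu\le1/2$, and let (8) hold with some $\gamma>0$. Suppose that $H^1(\Omega)$ embeds into $L^\lambda(\Omega)$, $2\le\lambda<\infty$, and that*

$$1+t<\min\Big\{\frac{2\nu}{\nu+\gamma},\ \frac1r\cdot\frac{2\nu\lambda}{2\nu+\lambda\gamma}\Big\}.\tag{18}$$

*Choose $w_k=v_{\alpha_k}$ with $\alpha_k^{\nu+\gamma}=h_k^2$. Then $\langle\sum_KE(K)\rangle<\infty$, where $K$ runs through the closures of the components of $I$.*

*Proof.* On $I$ we have $\Pi v_\alpha=f_\alpha$. Hence $g_k=|e_{\alpha_k}|+h_k^2|v_{\alpha_k}''|$ there. By (8), this function has $L^r(\Omega)$ norm at most $ch_k^{2\nu/(\nu+\gamma)}$.

For $x\in B_k$ and any $\alpha>0$, one of $|e_\alpha(x)|$, $|e_\alpha(x+h_k)|$ and $|\Delta_{h_k}v_\alpha(x)|$ is at least $1/96$. Chebyshev's inequality gives

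$$\Big\langle\sum_K|B_k|\Big\rangle\le c\big(\alpha^{2\nu}+h_k^\lambda\alpha^{-\lambda\gamma}\big).$$

Take $\alpha^{2\nu+\lambda\gamma}=h_k^\lambda$ and sum over $k$. □

**Theorem 6.** *Let (1) hold with $\nu>1/3$. Then $u_0\in SBV(\Omega)$, and its jump set has finite $\mathcal H^{n-1}$ measure. At $\mathcal H^{n-1}$-almost every jump point, both traces belong to $\{u_a,0,u_b\}$.*

*Proof.* We may assume $\nu\le1/2$. For $r=1$, $\lambda=2$ and $\gamma=(1-\nu)/2$, both numbers in (18) equal $2\theta>1$. Let $F=f'$ on $I$ and $F=0$ on $J\setminus I$. The numbers $\delta$ of all components add up to at most two. Lemmas 4 and 5 therefore give $\langle\|F\|_{L^1(J)}\rangle<\infty$.

On almost every line, the series $G-1=\sum_K\chi_K(G-1)$ converges in $W^{1,1}(J)$, and $G'=2\pi iFG$. Thus $f=\Phi+\sigma$, where $\Phi$ is a primitive of $F$ and $\sigma$ is integer-valued. We have $\|\Delta_h\Phi\|_{L^2(J_h)}^2=o(h)$ and $|\Delta_h\sigma|\le|\Delta_h\sigma|^2$. Hence (9) implies

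$$\limsup_{k\to\infty}h_k^{-1}\|\Delta_{h_k}\sigma\|_{L^1(J_{h_k})}\le N(J).$$

So $\sigma$ is a step function with at most $N(J)$ jumps. Since $0\le f\le1$, every jump of $f$ connects $0$ and $1$.

This holds in each coordinate direction. By the slicing theorems [1, Sect. 3.11], a function with integrable variations along coordinate lines belongs to $BV(\Omega)$, and its Cantor part, jump set and traces are obtained from those of its slices. Thus $f\in SBV(\Omega)$, with a jump set of finite measure and traces $0$ and $1$.

Finally, $u_0=u_bf+u_a\tilde f$, where $f$ and $\tilde f$ are two such functions with $f\tilde f=0$. Where one of them jumps, the other has trace $0$ on one side, and hence trace $0$ or $1$ on the other side. □

Lemma 1 with $w=0$ turns this into a statement about the measure condition of [13].

**Corollary 7.** *Suppose that $u_0=0$ a.e. on $\{|p_0|=\beta\}$, and that (6) holds with $A=\{|p_0|>\beta\}$ and some $\kappa>2/3$. Then the sets $\{u_0=u_a\}$ and $\{u_0=u_b\}$ have finite perimeter.*

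### 3.3 Necessary conditions for rates beyond $\alpha^{1/2}$

**Theorem 8.** *In the Poisson case, let $\|u_\alpha-u_0\|=o(\alpha^{1/2})$. Then $u_0\in H^s(\mathbb R^n)$ for all $s<3/2$. In particular, $u_0\in H_0^1(\Omega)$.*

*Proof.* We first exclude jumps. Choose $\alpha_j\to0$ such that

$$\sum_j\big(\alpha_j^{-1}\|e_{\alpha_j}\|^2+\|q_{\alpha_j}-q\|_{H^2(\Omega)}^2\big)<\infty.$$

On almost every line, $\|e_{\alpha_j}\|_{L^2(J)}^2=o(\alpha_j)$ and $|q_{\alpha_j}'|\le L$ on $J$, with $L=L(J)>0$. Also, $p_{\alpha_j}$ vanishes at the ends of $J$. Hence $\chi_Jf_{\alpha_j}$ is Lipschitz on $\mathbb R$ with constant $L/\alpha_j$.

Suppose that the function $\chi_Jf\in SBV(\mathbb R)$ has a jump of size $\eta>0$ at $x$. Put $h=\eta\alpha_j/(4L)$. For large $j$, we have $|\Delta_h(\chi_Je_{\alpha_j})|\ge\eta/2$ on $(x-h,x)$. This gives $\|e_{\alpha_j}\|_{L^2(J)}^2\ge\eta^2h/16$, a contradiction.

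Thus the zero extension of $f$ is absolutely continuous on almost every line, its derivative is $F$, and $\delta=0$ for every $K$. Apply Lemmas 4 and 5 with $r=2$, $\lambda=6$ and $\nu=1/2$. By (14) and Plancherel's theorem,

$$\int_{\mathbb R^n}|\xi_i|^{2+2t}|\hat f(\xi)|^2\,d\xi<\infty,\qquad i=1,\dots,n,$$

whenever (18) holds. For such $t$ we get $u_0\in H^{1+t}(\mathbb R^n)$.

For $\gamma=1/4$, condition (18) reads $1+t<6/5$. Hence $u_0\in H_0^1(\Omega)$, and this improves the rate of the state. Indeed,

$$(u_0,u_0-u_\alpha)=(\nabla u_0,\nabla(y_0-y_\alpha))\le c\|u_0-u_\alpha\|^{1/2}\|y_0-y_\alpha\|^{1/2},$$

so (5) gives $\|y_0-y_\alpha\|\le c\alpha^{5/6}$. Therefore (8) holds with $\gamma=1/6$, and (18) becomes $1+t<3/2$. □

**Corollary 9.** *In the Poisson case, suppose that $\|u_\alpha-u_0\|=o(\alpha^{1/2})$ and $\|y_\alpha-y_0\|=o(\alpha)$. Then $u_0=0$. In particular, this holds if $\|u_\alpha-u_0\|=o(\alpha)$.*

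*Proof.* We have $v_\alpha\to0$. As in [13, Thm. 4], (7) gives $f=0$ on $\{q=0\}$. So $f\in H_0^1(\Omega)$ takes only the values $0$ and $1$, and it vanishes. □

The rates $O(\alpha^{d-1/2})$ and $O(\alpha^d)$ with $d>1$ in [13, Thm. 8] satisfy these hypotheses.

## 4 Sharpness of the necessary conditions

**Theorem 10.** *Consider the Poisson case with any $\beta\ge0$. For each of the following statements, there is a target $z\in L^2(\Omega)$ for which it is true.*

1. *For a given $\nu\in(0,1/3)$, (1) holds and $u_0\notin H^{2\nu/(1+\nu)}(\Omega)$.*
2. *If $n\ge2$: (1) holds with $\nu=1/3$, and $u_0\notin BV(\Omega)$.*
3. *(1) holds with $\nu=1/2$, and $u_0\notin H^{1/2}(\Omega)$.*
4. *(1) holds with $\nu=1$, and $u_0\notin H^{3/2}(\Omega)$.*

*Proof.* If $u_0$ and $p_0\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfy (4), then $u_0$ is the unique solution of (P$_0$) for $z=\mathcal Su_0-\Delta p_0$. So it suffices to construct such pairs. Fix a closed dyadic cube $Q_0\subset\Omega$ and $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ and $\varphi=1$ on $Q_0$.

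*Statements 1 and 2.* Choose $\psi\in C_c^\infty((0,1)^n)$ with $|\psi|\le1$, such that $\{\psi>0\}$ is a ball on whose boundary $\nabla\psi\ne0$. Then $|\{0<\psi<\epsilon\}|\le c\min(1,\epsilon)$. Put

$$a_j=(2^{-j}/j)^{2/(1+\nu)},\qquad M_j=a_j^{2\nu}=(2^{-j}/j)^{2\theta}.$$

For $j\ge j_0$, select successively $\lceil2^{jn}M_j\rceil$ dyadic subcubes of $Q_0$ with side $2^{-j}$, all with disjoint interiors. Since $2\theta<n$, generation $j$ has total volume between $M_j$ and $2M_j$ for large $j$. The selection is therefore possible for large $j_0$. If $\beta>0$, we also require $a_{j_0}\le\beta$. With $x_{ji}$ denoting the lower corners of the cubes, define

$$p_0=\beta\varphi+\sum_{j,i}a_j\psi\big(2^j(\cdot-x_{ji})\big).$$

The series converges in $H^2(\Omega)$, because $\sum_jM_ja_j^22^{4j}=\sum_jj^{-4}$.

Set $u_0=u_b$ on $A=\{p_0>\beta\}$. Outside $A$, set $u_0=0$ if $\beta>0$, and $u_0=u_a\varphi$ if $\beta=0$. Then (4) holds, and outside $A$ the control agrees with a smooth element of the range of $\mathcal S^\star$. Since $a_{j+1}\le a_j/2$ and $0<2\nu<1$,

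$$|\{x\in A:p_0(x)-\beta<\epsilon\}|\le c\sum_ja_j^{2\nu}\min(1,\epsilon/a_j)\le c\,\epsilon^{2\nu}.$$

Lemma 1 gives (1).

On each selected cube, $u_0$ is a rescaled copy of one nonconstant function. For $\nu<1/3$, its squared $H^\theta$ seminorm is thus at least $c\sum_jM_j2^{2\theta j}=c\sum_jj^{-2\theta}=\infty$. For $\nu=1/3$, its total variation is at least $c\sum_jM_j2^j=c\sum_jj^{-1}=\infty$.

*Statement 3.* Use the same construction with a single cube. Lemma 1 applies with $\kappa=1$, and $u_0$ jumps across a sphere.

*Statement 4.* Choose a ball $B_{3\rho}(x_0)\subset Q_0$ with $8\rho^2<u_b$. Let $\vartheta\in C_c^\infty(B_{3\rho}(x_0))$ satisfy $0\le\vartheta\le1$ and $\vartheta=1$ on $B_{2\rho}(x_0)$. Set

$$v=\vartheta^8\,(u_b+\rho^2-|x-x_0|^2),\qquad u_0=\min(v,u_b),\qquad p_0=\beta\varphi.$$

Then (4) holds. The gradient of $u_0$ jumps across $\partial B_\rho(x_0)$, so $u_0\notin H^{3/2}(\Omega)$.

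The function $\zeta=\Delta^2v$ satisfies $\mathcal S^\star\mathcal S\zeta=v$ and $|\zeta|\le c\vartheta^4\le c\sqrt v$. Hence

$$\hat v:=\max(v-\alpha\zeta,0)=v-\alpha\zeta+b_\alpha,\qquad0\le b_\alpha\le c\alpha^2.$$

Put $\hat u=\min(\hat v,u_b)$. On $B_{2\rho}(x_0)$ we have $\zeta=0$, and elsewhere $v\le u_b-3\rho^2$. So $\hat u=u_0-\alpha\zeta+b_\alpha$ for small $\alpha$. Its adjoint state is

$$\mathcal S^\star(z-\mathcal S\hat u)=p_0+\alpha v-\mathcal S^\star\mathcal Sb_\alpha=p_0+\alpha\hat v-\xi_\alpha,\qquad\|\xi_\alpha\|=O(\alpha^2).$$

The pair $(\hat u,p_0+\alpha\hat v)$ satisfies (3). Thus $\hat u$ solves (P$_\alpha$) with the additional linear term $-(\xi_\alpha,u)$. Strong convexity gives $\|\hat u-u_\alpha\|\le\|\xi_\alpha\|/\alpha=O(\alpha)$, and (1) follows with $\nu=1$. □

Theorems 3, 8 and 10 and Corollary 9 together prove (2). In the first three examples, the states converge with order $\nu+1/2$ by Lemma 1. Assuming this state rate in addition to (1), as is done for $\nu>1/2$ in [13], would therefore not improve the exponents for $\nu\le1/2$. For $\beta>0$, the second example also shows that Corollary 7 fails at $\kappa=2/3$ in dimensions two and three. We have not decided whether the order $\nu=1/3$ implies bounded variation for $n=1$.
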